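# Bidirectional Communication Compression Costs the Condition Number in Personalized Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

One-bit sketching methods for personalized federated learning compress both the uploads and the broadcasts. We determine the statistical price of doing both, for linear regression with $n$ parameters and an unknown feature covariance of condition number $\kappa$. Each of $K$ clients holds $N\le n/2$ samples and uploads $U$ bits, and the server broadcasts $D$ bits in total. Ignoring logarithmic factors, we prove that if $U\ll n$ and $D\ll n^2$, then every protocol has excess risk at least $\min\{1,\kappa n^2/(NKU)\}$. The bound allows arbitrary interaction, unlimited computation and a separate model for each client. For large $K$, a one-bit sketching method attains it with about $n$ broadcast bits. The factor $\kappa$ disappears once $U$ reaches $n$ or $D$ reaches $n^2$. Ill-conditioning is therefore harmless when only one direction is compressed, and costs its full value when both are.

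## 1 Introduction

In federated learning (FL), clients with small private datasets train models through a server (McMahan et al. 2017). Their data differ, which calls for personalized models. Their links are slow in both directions, which calls for short messages.

Cheng et al. (2025) address both needs with pFed1BS. Each client keeps its own model and uploads a one-bit random sketch with fewer bits than the model has parameters. The server replies with an equally short consensus vector. Their analysis bounds the gradients of a regularized objective. It does not say how well the resulting models predict, or whether another method could predict better with the same bits. This leaves the question that motivates the design: *how much of the statistical benefit of collaboration survives when the uplink and the downlink are compressed together?*

One might expect the two budgets to act separately. The uplink would limit what the server learns, and the downlink would only have to carry the final model, about $n$ bits. We show that this is false. Short uploads are efficient only if the clients know the geometry of the features, and teaching them that geometry takes about $n^2$ bits. Table 1 gives the resulting rates.

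| | Short downlink, $n\lesssim D\ll n^2$ | Long downlink, $D\gtrsim n^2$ |
|---|:---:|:---:|
| **Short uplink, $U\ll n$** | $\boldsymbol{\kappa}\cdot\dfrac{n^2}{NKU}$ | $\dfrac{n^2}{NKU}$ |
| **Long uplink, $U\gtrsim n$** | $\dfrac{n}{NK}$ | $\dfrac{n}{NK}$ |

*Table 1: Minimax excess risk for large $K$. Rates and thresholds hold up to logarithmic factors. Client heterogeneity $\zeta$ adds $\zeta^2$ to every entry.*

### 1.1 Main Contributions

- We prove a lower bound that couples the two directions (Theorem 1). It holds for every number of clients and for all fully interactive protocols. To our knowledge, it is the first lower bound in distributed estimation that requires polynomially more downlink than is needed to describe the model.
- We give a one-bit sketching method that matches the bound, with variants showing that both thresholds are sharp up to logarithms (Theorem 2).
- We introduce a way to charge Fisher information to the downlink. If a short message is informative about a low-variance direction, its score vector reveals a normal vector of the high-variance subspace. Each new normal vector costs about $n$ broadcast bits, even for clients that hold $n/2$ samples.

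### 1.2 Related Works

**Personalized federated learning.** Chen et al. (2023) find the minimax dependence on heterogeneity when communication is free. Our additive term $\zeta^2$ is the analogue of theirs. Our contribution is the communication term.

**Estimation with limited communication.** Rates of the form $n^2/(NKU)$ are known from Zhang et al. (2013), Braverman et al. (2016), Han, Özgür and Weissman (2018), and Barnes, Han and Özgür (2020). These works either forbid feedback or make it free, so they do not measure the value of a downlink bit. Salgia and Zhao (2023) bound the two links separately for linear bandits, with a downlink bound that is nearly linear in the dimension. Dagan and Feldman (2020) show that interaction can be necessary. Lau et al. (2026) leave a constrained downlink open for one-bit linear bandits.

**Bidirectional compression in optimization.** Gruntkowska, Tyurin and Richtárik (2024) and Tyurin (2025) prove that the downlink limits scalability for zero-respecting methods with random sparsifiers. Condat, Maranjyan and Richtárik (2026) give recent upper bounds, and Ghadiri et al. (2024) study total bits on worst-case inputs. Our lower bound concerns i.i.d. data and does not restrict the form of the messages.

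**Memory lower bounds.** Sharan, Sidford and Valiant (2019) suggested that ill-conditioned regression needs either quadratic memory or many samples. Theorem 1 is a statement of this kind for feedback, though it does not imply theirs. The counting in our Lemma 4 follows the orthogonal vector game of Marsden et al. (2022). The added difficulty is that every client sees a different part of the hidden matrix, and a few clients together see all of it.

## 2 The Proposed Method

### 2.1 Learning Framework

An instance has an unknown covariance $\Sigma$ with $\kappa^{-1}I\preceq\Sigma\preceq I$. Write $\|w\|_\Sigma^2=w^\top\Sigma w$. The client parameters $\theta_1,\dots,\theta_K\in\mathbb R^n$ are i.i.d. from an unknown law with mean $\theta$. They satisfy $\|\theta_k\|_\Sigma\le1$ and $\|\theta_k-\theta\|_\Sigma\le\zeta$, where $\zeta\in[0,1]$. Given $\theta_k$, client $k$ holds $N$ independent samples
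$$x\sim\mathcal N(0,\Sigma),\qquad y=\langle\theta_k,x\rangle+\text{noise},$$
with independent centered Gaussian noise of variance at most one.

A *$(U,D)$-protocol* uses shared randomness and proceeds in steps. In each step, either the server broadcasts a bit or one client uploads a bit. The order of the steps may depend on the bits broadcast so far. The server sees all uploads, and a client sees its own data and the broadcasts. Over the whole run, each client uploads at most $U\ge1$ bits and the server broadcasts at most $D$ bits.

At the end, client $k$ computes a model $\hat w_k$ from its data and the broadcasts. All maps are measurable and otherwise arbitrary. The minimax excess risk is
$$\mathcal R^*(U,D)=\inf_{\text{protocols}}\ \sup_{\text{instances}}\ \frac1K\sum_{k=1}^K\mathbb E\|\hat w_k-\theta_k\|_\Sigma^2 .$$
Throughout, $L=\log(n\kappa K)$. The letters $c,C$ denote positive absolute constants, and $P_S$ is the orthogonal projection onto $S$.

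### 2.2 Algorithm

The *dithered sign* of a number $Z$ at range $R$ is $\operatorname{sign}(Z-R\upsilon)$, with $\upsilon$ uniform on $[-1,1]$. Multiplied by $R$, it is unbiased for $Z$ whenever $|Z|\le R$. Algorithm 1 uses such signs to form a pilot model and then take one Newton step. Its optional whitening loop is the recursive preconditioner of Kamath et al. (2019).

> **Algorithm 1: One-bit sketching with optional whitening**
>
> **Input:** number of whitening rounds $J\in\{0,\lceil\log_2\kappa\rceil\}$.
>
> 1. Let $\Phi$ be a public orthogonal matrix, such as a randomized Hadamard transform. Divide half of the clients into groups $0,\dots,J$ of nearly equal size.
> 2. For $j=0,\dots,J$:
>    - Each client in group $j$ takes one sample and uploads the dithered sign, at range $CL$, of one entry of $(\Phi x)(\Phi x)^\top$ or $\Phi xy$.
>    - The server averages the rescaled signs into a symmetric matrix $\hat M$ and a vector $\hat v$.
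>    - If $j<J$, the server sets $\Phi\leftarrow(\hat M+I/8)^{-1/2}\Phi$ and broadcasts it.
> 3. The server broadcasts $w_0=\Phi^\top\hat M^{-1}\hat v$.
> 4. Each remaining client computes $z_k=\frac1N\sum_i\Phi x_i(y_i-\langle w_0,x_i\rangle)$. It uploads dithered signs of $\min\{U,n\}$ coordinates at range $CL/\sqrt N+\zeta$.
> 5. The server averages the rescaled signs into $\hat z$ and broadcasts $\hat w=w_0+\Phi^\top\hat M^{-1}\hat z$.

Entries and coordinates are assigned evenly among the clients. Broadcast numbers are rounded to $O(L)$ bits. The output is replaced by $0$ if it is undefined or has norm above $2\sqrt\kappa$.

## 3 Theoretical Analysis

### 3.1 Assumptions and Preliminaries

**Assumption 1 (Small local datasets).** $1\le N\le n/2$, $\kappa\ge16$, and $n\ge C_0L^3$ for a sufficiently large absolute constant $C_0$.

For sufficiently small absolute constants $c_0,c_1$, chosen before $C_0$, set
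$$\ell=\Big\lfloor\frac{c_0n}{L^2}\Big\rfloor,\quad q=2\Big\lfloor\frac{c_1\ell}{L}\Big\rfloor,\quad p=n-q,\quad\rho=640\sqrt{\frac n\ell},\quad\varepsilon=\frac4{\sqrt\kappa}.$$
Thus $q$ has order $n/L^3$, $\rho$ has order $L$, and $q+\ell\le n/8$.

The hard instances are indexed by $B\in\mathbb R^{q\times p}$ and $\beta\in\mathbb R^q$. Put $A=\binom{I_p}{B}$ and $b=\binom0\beta$. Every sample is generated as
$$4x=Ag+\varepsilon(\xi+yb),\tag{1}$$
where $g\in\mathbb R^p$, $\xi\in\mathbb R^n$ and $y\in\mathbb R$ are independent standard Gaussians. The features lie near the range of $A$, and the label appears only through a small shift away from it.

**Lemma 1 (Reduction).** *If $\|B\|\le3$ and $\|\beta\|\le1/2$, then (1) is an instance in which all $\theta_k$ equal a common $\theta$. From $B$ and any $w$ one can compute $\hat\beta$ with $\|\hat\beta-\beta\|\le14\|w-\theta\|_\Sigma$.*

The next lemma will show that short messages are insensitive to shifts *along* the range of $A$, even after most of $g$ has been fixed. Let $\Lambda(\mu)=\mu\log(e/\mu)$, a concave function.

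**Lemma 2 (Fisher information of random sections).** *Let $\psi:\mathbb R^p\to(0,1]$ be smooth with bounded derivatives. Let $g$ be standard Gaussian, and let $V$ be an independent uniform subspace of dimension $\lfloor n/8\rfloor$. Let a bar denote conditional expectation given $(V,P_{V^\perp}g)$. Then*
$$\mathbb E\,\frac{\|\overline{\nabla\psi(g)}\|^2}{\overline{\psi(g)}}\le C\big(\Lambda(\mathbb E\psi(g))+e^{-cn}\big).$$

The right side does not depend on the size of the derivatives of $\psi$.

**Lemma 3 (Sampling by subspaces).** *Let $\varphi$ be a measurable $[0,1]$-valued function on the $s$-dimensional subspaces of $\mathbb R^p$, where $s\le5n/8$, with mean at least $4^{-\ell}$. Let $H$ be a uniform subspace of codimension $\ell$. With probability at least $1-n^{-2}$, the mean of $\varphi$ over the $s$-dimensional subspaces of $H$ is at least $16^{-\ell}$.*

Now let $B$ have i.i.d. $\mathcal N(0,1/p)$ entries. Let $\sigma$ be a random element, independent of $B$, which determines a uniform subspace $S\subset\mathbb R^p$ of fixed dimension at most $5n/8$.

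- A *list* $\mathcal L$ is a set of at most $2^\ell$ vectors in $\mathbb R^p$, computed by a fixed rule from $(\sigma,BP_S)$.
- The list *hits* $\omega\in\mathbb R^q$ if $\|B^\top\omega-v\|\le3$ for some $v\in\mathcal L$.
- The vector $\omega$ is *exposed* if $\Pr(\mathcal L\text{ hits }\omega\mid B)\ge4^{-\ell}$.

**Lemma 4 (Few directions are exposed).** *Fix a list rule, a set $\Omega\subset\mathbb R^q$ with $|\Omega|\le2^\ell$, and $r\le q$. With probability at least $1-2^{1-r\ell}$ over $B$, there are no exposed $\omega_1,\dots,\omega_r\in\Omega$ satisfying*
$$\operatorname{dist}\big(\omega_i,\operatorname{span}(\omega_1,\dots,\omega_{i-1})\big)>\rho\quad\text{for all }i.\tag{2}$$

### 3.2 Main Results

**Theorem 1 (Lower bound).** *Under Assumption 1, if $U\le cn/L^2$ and $D\le cn^2/L^5$, then*
$$\mathcal R^*(U,D)\ge\frac{\zeta^2}4+\frac c{L^8}\min\Big\{1,\ \frac{\kappa n^2}{NKU}\Big\}.\tag{3}$$
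*For all $U$ and $D$,*
$$\mathcal R^*(U,D)\ge\frac{\zeta^2}4+\frac c{L^8}\min\Big\{1,\ \frac{n^2}{NK\min\{U,n\}}\Big\}.\tag{4}$$

Inequality (3) is the main result. Inequality (4) is the classical type of bound and is included to complete Table 1.

**Theorem 2 (Upper bounds).** *Under Assumption 1,*
$$\mathcal R^*(U,D)\le C\zeta^2+CL^3\,\frac{\chi n^2}{NK\min\{U,n\}}$$
*whenever $K\ge(\chi n)^{10}$ and one of the following holds:*

*(a) $\chi=\kappa$ and $D\ge CnL$;*

*(b) $\chi=1$ and $D\ge Cn^2L^2$;*

*(c) $\chi=1$, $U\ge CnL$ and $D\ge CnL$.*

Together, the theorems establish Table 1 for $K\ge(\kappa n)^{10}$.

**Remark 1 (What does not help).** For such $K$ and a short uplink, two broadcasts and a sketch chosen without looking at the data are optimal up to logarithms. Almost $n$ further model-sized broadcasts cannot improve the rate. Neither can error feedback, learned compressors, local training or personalized outputs. The proof of (3) applies even if the server is given $B$ for free.

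**Remark 2 (Consequence for pFed1BS).** With $m$-bit sketches and $T$ rounds, pFed1BS has $D=mT$. Its uplink $U$ is $m$ times the number of rounds in which a client is heard. Bound (3) therefore applies to cross-device deployments where the sketch is short and each client is heard only a few times. The 20-client experiments of Cheng et al. (2025) have $U\gg n$ and lie outside this regime.

**Remark 3 (Personalizing the downlink).** In case (b) with $U=1$, a client needs at most two rows of $\Phi$, along with $w_0$ and $\hat w$. If the server can address clients separately, each downloads only $O(nL)$ bits and the factor $\kappa$ disappears. Theorem 1 shows that a common broadcast of that length cannot achieve this.

## 4 Conclusion

For large federations with small local datasets, we have determined the risk of federated regression under budgets on both links, up to logarithmic factors. Avoiding the condition number requires about $n$ bits from each client or about $n^2$ bits from the server. Below both thresholds, oblivious one-bit sketching is optimal. Three questions remain open: the exact logarithms, the behavior for $N>n/2$, and whether (3) can be matched for small $K$.

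## Appendix

**Contents.** A. Supporting Lemmas and Proofs. B. Proof of Theorem 1. C. Proof of Theorem 2.

We use one standard inequality repeatedly. If $\mathbb Ee^{Z^2/C}\le2$ and $0\le\psi\le1$, Jensen's inequality under the law tilted by $\psi$ gives
$$\mathbb E[\psi Z^2]\le C\Lambda(\mathbb E\psi).\tag{5}$$

### A. Supporting Lemmas and Proofs

#### A.1. Proof of Lemma 1

Let $\Sigma_0=(AA^\top+\varepsilon^2I)/16$ and $v=\mathbb E[xy]=\varepsilon b/4$. Then $\Sigma=\Sigma_0+vv^\top$. Since $\|A\|^2\le10$ and $\varepsilon\le1$, we have $\kappa^{-1}I\preceq\Sigma\preceq I$. The pair $(x,y)$ is jointly Gaussian with $\mathbb Ey^2=1$, so it is an instance with $\theta=\Sigma^{-1}v$.

Put $t=\Sigma_0^{-1/2}v$, which is linear in $\beta$. Then $\Sigma_0^{1/2}\theta=t/(1+\|t\|^2)$ and
$$\|\beta\|\ge\|t\|\ge\|P_{\ker A^\top}b\|\ge\|\beta\|/\sqrt{10}.$$
For the last inequality, pair $b$ with $(-B^\top\beta,\beta)\in\ker A^\top$.

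On the ball $\|t\|\le1/2$, the Jacobian of $t\mapsto t/(1+\|t\|^2)$ is symmetric with eigenvalues at least $0.48$. Hence $\|\theta(\beta)-\theta(\beta')\|_{\Sigma_0}\ge\|\beta-\beta'\|/7$. Let $\hat\beta$ minimize $\|w-\theta(\hat\beta)\|_{\Sigma_0}$ over the ball of radius $1/2$. The triangle inequality and $\Sigma_0\preceq\Sigma$ finish the proof. ∎

#### A.2. Proof of Lemma 2

Let $\gamma$ be the standard Gaussian measure on $\mathbb R$, and put $I(h)=\int h'^2/h\,d\gamma$. This functional is convex and homogeneous of degree one.

**(1) An inequality in one variable.** Let $h\ge0$ be $C^2$ and compactly supported, with $\int h\,d\gamma=1$. Let $\hat h_k$ be its coefficients in the orthonormal Hermite basis. We claim that
$$I(h)\le8\sum_{k\ge1}k^2\hat h_k^2.\tag{6}$$
Call the sum $a^2$. In $L^2(\gamma)$, each of $h-1$, $h'$, $h''$ and $h''-th'$ has norm at most $a$. For $\delta>0$, integration by parts, as in Lions and Villani (1995), gives
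$$\int\frac{h'^4}{(h+\delta)^2}\,d\gamma=\int\frac{h'^2}{h+\delta}\,(3h''-th')\,d\gamma .$$
By Cauchy–Schwarz and $\delta\downarrow0$, we get $\|h'^2/h\|_{L^2(\gamma)}\le3a$. The set $\{h<1/2\}$ has measure at most $4a^2$, so it contributes at most $6a^2$ to $I(h)$. Its complement contributes at most $2a^2$. This proves (6).

**(2) Projections of a measure on the sphere.** Let $d\ge n/8$. Let $u,u'$ be independent points on the unit sphere of $\mathbb R^d$, with a common smooth density at most $1/\mu$ relative to the uniform law. For $\Gamma\in\mathbb R^d$, let $h_\Gamma$ be the density of $\langle u,\Gamma\rangle$ relative to $\gamma$. It is compactly supported, and it is $C^2$ because $d$ is large.

Take $\Gamma$ standard Gaussian. The covariance identity for Hermite polynomials gives
$$\mathbb E_\Gamma\,\hat h_{\Gamma,k}^2=\mathbb E\,\alpha^k,\qquad\alpha=\langle u,u'\rangle .$$
Such two-copy computations are standard for random projections; see Reeves (2017).

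By (5), $\mathbb E\langle u,v\rangle^2\le C\log(e/\mu)/d$ for every unit vector $v$. The same bound therefore holds for $\mathbb E\alpha=\|\mathbb Eu\|^2$ and for $\mathbb E\alpha^2$. Also, $\sum_{k\ge2}k^2|\alpha|^k\le C\alpha^2(1-|\alpha|)^{-3}$. The contribution of the event $|\alpha|>1/2$ to the expectation of this sum is at most
$$\frac{C\sqrt d}\mu\int_{1/2}^1(1-t)^{-3}(1-t^2)^{(d-3)/2}\,dt\le\frac{Ce^{-cd}}\mu .$$
With (6), this yields
$$\mu\,\mathbb E_\Gamma I(h_\Gamma)\le C\big(\Lambda(\mu)/d+e^{-cd}\big).\tag{7}$$

**(3) Projections in Gaussian space.** Let $\phi:\mathbb R^d\to(0,1]$ be smooth with bounded derivatives. For a unit vector $e$, put $\phi_e(t)=\mathbb E[\phi(g)\mid\langle g,e\rangle=t]$. We claim that, for uniform $e$,
$$\mathbb E_eI(\phi_e)\le C\big(\Lambda(\mathbb E\phi)/d+e^{-cd}\big).\tag{8}$$

Let $R=\|g\|$ and $\mu_R=\mathbb E[\phi\mid R]$. Given $R$, let $u$ have density $\phi(Ru)/\mu_R$ on the sphere. Let $f_{R,e}$ be the density of $R\langle u,e\rangle$ relative to $\gamma$. Then $\phi_e=\mathbb E_R[\mu_Rf_{R,e}]$, so convexity gives $I(\phi_e)\le\mathbb E_R[\mu_RI(f_{R,e})]$.

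Realize $e$ as $\Gamma/\|\Gamma\|$, and put $s=R/\|\Gamma\|$ and $Y=\langle u,\Gamma\rangle$. Then $R\langle u,e\rangle=sY$. A change of variables shows that
$$(\log f_{R,e})'(sY)=s^{-1}(\log h_\Gamma)'(Y)+(s-s^{-1})Y.$$
Consequently,
$$I(f_{R,e})\le2s^{-2}I(h_\Gamma)+2(s-s^{-1})^2\,\mathbb E_uY^2 .$$
The left side does not depend on $\|\Gamma\|$. We may therefore average over the event $\big|\|\Gamma\|-\sqrt d\big|\le3$, which is independent of $e$ and has probability at least $1/2$. Using (7) and $\mathbb E_\Gamma\mathbb E_uY^2=1$, we obtain
$$\mu_R\,\mathbb E_eI(f_{R,e})\le C\Big(1+\frac d{R^2}\Big)\Big(\frac{\Lambda(\mu_R)+\mu_R(R-\sqrt d)^2}d+e^{-cd}\Big).$$

Now average over $R$. For $R<\sqrt d/2$, the last factor is bounded, and the lower tail of $R$ gives a contribution of at most $Ce^{-cd}$. For the other radii, $1+d/R^2\le5$. Concavity of $\Lambda$, and (5) applied to the sub-Gaussian variable $R-\sqrt d$, give (8).

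**(4) Summing over directions.** Let $e_1,\dots,e_p$ be a uniform orthonormal basis whose first $\lfloor n/8\rfloor$ vectors span $V$. Fix an index $i$ with $e_i\perp V$. Condition on $V_i=V+\mathbb Re_i$ and on $P_{V_i^\perp}g$.

The vector $e_i$ is then uniform on the sphere of $V_i$. If $\phi$ is the restriction of $\psi$ to the resulting affine copy of $V_i$, then $\bar\psi=\phi_{e_i}$ and $\langle\overline{\nabla\psi},e_i\rangle=\phi_{e_i}'$, both evaluated at $\langle g,e_i\rangle$. By (8) and concavity,
$$\mathbb E\,\frac{\langle\overline{\nabla\psi},e_i\rangle^2}{\bar\psi}\le C\big(\Lambda(\mathbb E\psi)/n+e^{-cn}\big).$$
There are at most $n$ such indices.

Within $V$, Gaussian integration by parts gives $P_V\overline{\nabla\psi}=\overline{\psi P_Vg}$. By Cauchy–Schwarz and (5), its squared norm is at most $C\bar\psi\Lambda(\bar\psi)$. Divide by $\bar\psi$, average using concavity, and add the contributions. ∎

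#### A.3. Proof of Lemma 3

We use the following result of Klartag and Regev (2011, Theorem 5.1 in the arXiv version).

> Let $\mathcal A$ be a measurable subset of the unit sphere of $\mathbb R^d$ with normalized measure $\alpha>0$. Let $\alpha'$ be its normalized measure within the sphere of a uniform hyperplane through the origin. For $0<t<1$,
> $$\Pr(|\alpha'/\alpha-1|\ge t)\le C\exp\big(-cdt/\log(2/\alpha)\big).$$

**(1) Sections of higher codimension.** Suppose $d\le n$ and $\alpha\ge n^{-3}$. We show that within a uniform subspace of any dimension at least $n/4$, the set $\mathcal A$ has measure at least $\alpha/2$, except with probability
$$Ce^{-cn/\log^2n}\le16^{-\ell}/2.\tag{9}$$
The argument is the martingale iteration of Klartag and Regev, with our parameters.

Cut by one random hyperplane at a time. The relative measure of $\mathcal A$, divided by $\alpha$, is a martingale in $[0,n^3]$ that starts at $1$. Stop it when it leaves $[1/2,3/2]$, and put $\nu=n/\log n$. Each increment $Z$ satisfies $\Pr(|Z|\ge t\mid\text{past})\le Ce^{-c\nu t}$ for $t\le1/4$.

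Replace $Z$ by $Z'=Z\mathbf 1\{|Z|\le1/4\}$. This changes the path with probability at most $Cne^{-c\nu}$, and each conditional mean by at most $Cn^3e^{-c\nu}$. For $|\lambda|\le c\nu$, the tail bound gives
$$\mathbb E[e^{\lambda Z'}\mid\text{past}]\le\exp\big(C\lambda^2/\nu^2+Cn^4e^{-c\nu}\big).$$
There are at most $n$ steps. Chernoff's bound, with $|\lambda|$ a small multiple of $\nu^2/n$, bounds the probability of stopping by the left side of (9). The inequality in (9) holds when $c_0$ is small.

**(2) Removing one dimension.** Write $\varphi(H)$ for the mean of $\varphi$ over the $s$-dimensional subspaces of $H$. Suppose $\dim H\ge p-\ell$ and $\varphi(H)\ge16^{-\ell}$. Let $\mathcal A$ be the set of unit vectors $e\in H$ with $\varphi(H\cap e^\perp)<\varphi(H)/4$. We claim that its measure $\alpha$ is below $n^{-3}$.

Suppose not. Draw a uniform pair $(e,S)$ in $H$ with $e\perp S$. Conditioning on $e$ gives
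$$\mathbb E[\varphi(S)\mathbf 1_{\mathcal A}(e)]<\alpha\varphi(H)/4.$$
Given $S$, the vector $e$ is uniform on the sphere of $H\cap S^\perp$, a uniform subspace of $H$ of dimension at least $n/4$. By (9), the same expectation is at least
$$\frac\alpha2\big(\varphi(H)-16^{-\ell}/2\big)\ge\alpha\varphi(H)/4.$$
This is a contradiction.

Apply the claim $\ell$ times, starting from $\varphi(\mathbb R^p)\ge4^{-\ell}$. The total failure probability is at most $\ell n^{-3}\le n^{-2}$. ∎

#### A.4. Proof of Lemma 4

Fix $\omega_1,\dots,\omega_r\in\Omega$ satisfying (2). Independently of $B$, draw a uniform subspace $H$ of codimension $\ell$. Given $H$, draw independent uniform subspaces $S_1,\dots,S_r\subset H$ of the same dimension as $S$. Draw each $\sigma_i$ independently from the conditional law of $\sigma$ given $S=S_i$. Let $\mathcal H$ be the event that, for every $i$, the list computed from $(\sigma_i,BP_{S_i})$ hits $\omega_i$.

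Suppose $B$ exposes every $\omega_i$. Apply Lemma 3 to the $r$ functions $\varphi_i(S)=\Pr(\mathcal L\text{ hits }\omega_i\mid S,B)$. With probability at least $1/2$ over $H$, all $r$ conclusions hold. Hence
$$\Pr(\mathcal H\mid B)\ge\tfrac12\,16^{-r\ell}.$$

For an upper bound on $\Pr(\mathcal H)$, condition on $H$, the $\sigma_i$ and $BP_H$. This fixes all the lists and leaves $BP_{H^\perp}$ with its original Gaussian law. By (2), given its predecessors, $P_{H^\perp}B^\top\omega_i$ is an isotropic Gaussian in $\ell$ dimensions with coordinate variance at least $\rho^2/n$.

A ball of radius $3$ in $\mathbb R^\ell$ has volume at most $(18\pi e/\ell)^{\ell/2}$. The probability of landing in a given such ball is therefore at most
$$\Big(\frac{3\sqrt{en}}{\rho\sqrt\ell}\Big)^\ell\le128^{-\ell}.$$
Each list has at most $2^\ell$ members, so $\Pr(\mathcal H)\le64^{-r\ell}$.

Comparing the two bounds, all the $\omega_i$ are exposed with probability at most $2\cdot4^{-r\ell}$. A union bound over at most $2^{r\ell}$ sequences completes the proof. ∎

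### B. Proof of Theorem 1

First take $\Sigma=I$, with $\theta_k$ uniform on the sphere of radius $\zeta$. Reflecting the component of $\theta_k$ orthogonal to client $k$'s features leaves all the data unchanged. Thus $\mathcal R^*\ge\zeta^2(1-N/n)\ge\zeta^2/2$. It remains to prove the communication terms, since the two lower bounds can be averaged.

Use the family (1), with $B$ Gaussian as in Lemma 4. Independently, draw $\beta$ from the density
$$\pi_0(\beta)\propto\prod_{i=1}^q\cos^2(\pi\sqrt q\,\beta_i),\qquad|\beta_i|\le\frac1{2\sqrt q}.$$
Then $\|\beta\|\le1/2$ and $\mathbb E\|\nabla\log\pi_0\|^2=4\pi^2q^2$.

Fix the shared randomness, and pad the broadcast to exactly $D$ bits. We will find a set of matrices $B$ of probability at least $1/2$, all with $\|B\|\le3$, for which every client $j$ has large risk on average over $\beta$. Averaging over $j$, $B$ and the shared randomness then proves the theorem. For (3), the hypotheses let us assume
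$$U\le\ell/2,\qquad D\le q\ell/2-3.$$
For $a\in\mathbb R^n$, write $a=(a^{[1]},a^{[2]})\in\mathbb R^p\times\mathbb R^q$, so that $A^\top a=a^{[1]}+B^\top a^{[2]}$.

**(1) Side information and scores.** Consider a client with label vector $y\in\mathbb R^N$ and feature matrix $X\in\mathbb R^{n\times N}$. Choose an orthogonal matrix $Q=Q(y)$ with first column $y/\|y\|$. Then
$$4XQ=\big[\,Ag+\varepsilon(\xi+\|y\|b),\ \ AG+\varepsilon\Xi\,\big],\tag{10}$$
where $y,g,\xi,G,\Xi$ are independent and standard Gaussian. Only the first column depends on $\beta$.

Draw an independent subspace $V$ as in Lemma 2, and define
$$\sigma=(y,G,V,P_{V^\perp}g),\qquad S=V+\operatorname{span}(P_{V^\perp}g,\ \text{columns of }G).$$
The variable $\sigma$ is independent of $(B,\beta)$. The subspace $S$ is uniform, of dimension $\lfloor n/8\rfloor+N\le5n/8$.

For a set $E$ of datasets and $a\in\mathbb R^n$, let $F_E(a)$ be the probability of $E$ given $(\sigma,B)$ when $\|y\|b$ is replaced by $a$ in (10). Since $g$ and the columns of $G$ lie in $S$, *the function $F_E$ depends on $B$ only through $BP_S$*.

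The function $F_E$ is a Gaussian convolution. Unless it vanishes identically,
$$\nabla\log F_E=\mathbb E[\xi\mid E,\sigma],\qquad\nabla^2\log F_E=\operatorname{Cov}(\xi\mid E,\sigma)-I .$$
By (5),
$$\|\nabla\log F_E\|^2+\|\nabla^2\log F_E\|_{\rm op}\le C\log(e/F_E).\tag{11}$$
In particular, $\sqrt{\log(e/F_E)}$ is $C$-Lipschitz. So if $F_E(a)\ge2^{-\ell}$ and $\|a-a'\|\le1$, then
$$\|\nabla\log F_E(a)-\nabla\log F_E(a')\|\le C\ell\|a-a'\|.\tag{12}$$

Let $\mathcal F_t$ be generated by $B$, $\beta$, all the $\sigma_k$, all variables of client $j$, and the first $t$ transmitted bits. A transcript prefix restricts the clients' data to a product set $\prod_kE_k^t$. Hence, for $k\ne j$,
$$m_k^t:=\mathbb E[\xi_k\mid\mathcal F_t]=\nabla\log F_{E_k^t}(\|y_k\|b).$$
This martingale starts at $0$ and moves only when client $k$ uploads. Put $\Delta_k^t=m_k^t-m_k^{t-1}$.

**(2) The subspace exposed by the broadcast.** Fix a binary string $\tau$, and consider the steps taken while the broadcast so far is a prefix of $\tau$. A client's uploads in these steps are determined by $\tau$ and its data. A *cell* is the set of datasets that produce a given initial segment of these uploads. Its *parent* is the cell obtained by dropping the last bit. There are at most $K2^{U+1}$ cells, and extending $\tau$ only adds cells.

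Fix an $(\varepsilon/n^3)$-net of the support of $\pi_0$. Define the list $\mathcal L_\tau$ to consist of the vectors
$$-\frac1{i\varepsilon}\Big(\nabla\log F_E(\|y\|b')-\nabla\log F_{E^-}(\|y\|b')\Big)^{[1]}.$$
Here $E$ ranges over the cells that have a parent $E^-$ and satisfy $F_E\not\equiv0$. The vector $b'=(0,\beta')$ ranges over the net, and $i$ ranges over the integers from $1$ to $n\kappa$.

This list is computed from $(\sigma,BP_S)$. Its size is at most $2^Ue^{CqL}\le2^\ell$ when $c_1$ is small. Let $\Omega$ be a $(1/3)$-net of the ball of radius $n\kappa$ in $\mathbb R^q$, also of size at most $2^\ell$.

Apply Lemma 4 with $r=q/2$ to all $2^D$ complete strings $\tau$. Also use the standard bound $\Pr(\|B\|>3)\le e^{-p/2}$. With probability at least $1/2$, we have $\|B\|\le3$ and the conclusion of Lemma 4 holds for every complete $\tau$. Fix such a $B$.

Construct subspaces $W_\tau\subset\mathbb R^q$ recursively. Start from the subspace of the preceding prefix, or from $\{0\}$ if $\tau$ is empty. While some $\omega\in\Omega$ exposed by $\mathcal L_\tau$ is farther than $\rho$ from the subspace, add it to the span.

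An exposed vector stays exposed when $\tau$ is extended, and the added vectors satisfy (2). The subspaces are therefore nested and have dimension below $q/2$. Every $\omega\in\Omega$ exposed by $\mathcal L_\tau$ lies within $\rho$ of $W_\tau$. The subspace $W_\tau$ is a function of $(B,\tau)$ alone.

Let $P_t$ be the projection onto $W_\tau^\perp$, where $\tau$ is the broadcast before step $t$.

**(3) Comparing the two kinds of shift.** Fix $\beta$, a client $k\ne j$, and the data of all other clients. The execution is now a binary tree of depth at most $U$, indexed by client $k$'s uploads. Each node has a fixed broadcast prefix and a fixed cell, and $\sigma_k$ has its original law. Call the outcome *regular* if the following hold.

- At no node does the list $\mathcal L_\tau$, computed from $\sigma_k$, hit an unexposed member of $\Omega$.
- The leaf $E$ that is reached satisfies $F_E(\|y_k\|b)\ge2^{-\ell}$.
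- $\|y_k\|\le n$.

The three failure probabilities are at most $2^{U+1}|\Omega|4^{-\ell}$, $2^{U-\ell}$ and $2^{-\ell}$. Their sum is at most $4\cdot2^{-\ell/2}$.

Consider an increment $\Delta=\Delta_k^t$ on a regular outcome. Every cell on the path has conditional probability at least $2^{-\ell}$, so (11) gives $\|\Delta\|\le n$. Set
$$i=1+\lfloor\|A^\top\Delta\|/\varepsilon\rfloor\le n\kappa .$$
Choose $\omega\in\Omega$ within $1/3$ of $\Delta^{[2]}/(i\varepsilon)$. Let $v\in\mathcal L_\tau$ correspond to the current cell, this $i$, and the net point nearest to $\beta$. By (12),
$$\Big\|v+\frac{\Delta^{[1]}}{i\varepsilon}\Big\|\le\frac{C\ell\cdot n\cdot\varepsilon n^{-3}}{\varepsilon}\le1.$$
It follows that
$$\|B^\top\omega-v\|\le\frac{\|B\|}3+\frac{\|A^\top\Delta\|}{i\varepsilon}+1\le3 .$$
The list thus hits $\omega$. By regularity $\omega$ is exposed, so it lies within $\rho$ of $W_\tau$. We conclude that
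$$\|P_t\Delta^{[2]}\|\le i\varepsilon(\rho+1/3)\le2\rho\big(\varepsilon+\|A^\top\Delta\|\big).\tag{13}$$
Outside the exposed subspace, sensitivity to $\beta$ is controlled by sensitivity along the range of $A$.

**(4) Summing over one client's bits.** In the same tree, condition also on $(y_k,G_k)$. For each leaf $E$, let $\psi_E(g)=\Pr(E\mid y_k,G_k,g_k=g)$. These functions sum to one. Each is either zero, or positive and smooth with bounded derivatives.

Shifting $g$ by $h$ in (10) has the same effect as shifting $a$ by $Ah/\varepsilon$. In the notation of Lemma 2, at $a=\|y_k\|b$ we therefore have
$$F_E=\overline{\psi_E},\qquad A^\top\nabla F_E=\varepsilon\,\overline{\nabla\psi_E}.$$
There are at most $2^U$ leaves, so their entropy is at most $U\log2$. Lemma 2 gives, for the final value $m_k$ of the martingale,
$$\mathbb E\big[\|A^\top m_k\|^2\mid y_k\big]\le C\varepsilon^2\big(1+U+2^Ue^{-cn}\big)\le C\varepsilon^2U .$$
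Martingale increments are orthogonal and $y_k$ is $\mathcal F_0$-measurable. Hence
$$\sum_t\mathbb E\big[\|y_k\|^2\|A^\top\Delta_k^t\|^2\big]\le C\varepsilon^2NU .$$

For irregular outcomes, use Cauchy–Schwarz. Each of the client's at most $U$ nonzero increments has fourth moment at most $16\,\mathbb E\|\xi\|^4\le Cn^2$ given $y_k$. Irregular outcomes therefore contribute at most $CUNn2^{-\ell/4}\le\varepsilon^2NU$ to $\sum_t\mathbb E[\|y_k\|^2\|\Delta_k^t\|^2]$. The last inequality holds because $\ell/L$ is large by Assumption 1.

Combining these bounds with (13) gives
$$\sum_t\mathbb E\big[\|y_k\|^2\|P_t(\Delta_k^t)^{[2]}\|^2\big]\le C\rho^2\varepsilon^2NU.\tag{14}$$

**(5) From information to risk.** We use the van Trees argument (Gill and Levit 1995; Barnes, Han and Özgür 2020) with a projection that depends on the transcript.

Give an estimator the matrix $B$, the transcript, all the $\sigma_k$, and $(g_j,\Xi_j,\xi_j+\|y_j\|b)$. It can reconstruct client $j$'s data and model $\hat w_j$, and hence the estimate $\hat\beta$ of Lemma 1. The likelihood $f_\beta$ of these observations is smooth in $\beta$, and
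$$Z:=\nabla_\beta\log(\pi_0f_\beta)=\nabla\log\pi_0+\|y_j\|\xi_j^{[2]}+\sum_{k\ne j}\sum_t\|y_k\|(\Delta_k^t)^{[2]} .$$

Let $P$ project onto $W_\tau^\perp$ for the complete broadcast $\tau$. Both $P$ and $\hat\beta$ are functions of the observations. Since $\pi_0$ vanishes on the boundary of its support, integration by parts in $\beta$ gives
$$\mathbb E\langle\hat\beta-\beta,PZ\rangle=\mathbb E\operatorname{tr}P\ge q/2 .$$

The subspaces are nested, so $P=PP_t$. We may therefore insert $P_t$ before each increment in $PZ$. Each $P_t$ is $\mathcal F_{t-1}$-measurable and at most one client speaks per step, so the projected increments are orthogonal. By (14),
$$\mathbb E\|PZ\|^2\le C\big(q^2+Nq+K\rho^2\varepsilon^2NU\big).$$
Cauchy–Schwarz and Lemma 1 now give
$$\mathbb E\|\hat w_j-\theta\|_\Sigma^2\ge\frac{cq^2}{q^2+Nq+K\rho^2\varepsilon^2NU}\ge\frac c{L^8}\min\Big\{1,\frac{\kappa n^2}{NKU}\Big\}.$$
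Here we used $q\ge cn/L^3$, $N\le n$, $\rho\le CL$ and $\varepsilon^2=16/\kappa$. This proves (3).

For (4), omit steps (2)–(4), fix any $B$ with $\|B\|\le3$, and take $P=P_t=I$. Inequality (11) and the entropy bound give $\mathbb E[\|m_k\|^2\mid y_k]\le CU$. Jensen's inequality bounds the same quantity by $n$. The right side of (14) can thus be replaced by $CN\min\{U,n\}$, and step (5) gives (4). ∎

### C. Proof of Theorem 2

By Hoeffding's inequality, averaging $s$ independent rescaled signs at range $R$ estimates a mean to within $CR\sqrt{L/s}$. Every statistic in Algorithm 1 has sub-exponential tails, so the stated ranges make the clipping bias negligible. With large enough constants, all estimates below hold together except with probability $e^{-10L}$. The output norm is capped at $2\sqrt\kappa$, so failure adds at most $C\kappa e^{-10L}$ to the risk.

**(1) Whitening.** Take $J=0$ in case (a) and $J=\lceil\log_2\kappa\rceil$ in case (b). Write $M=\Phi\Sigma\Phi^\top$. Each entry is assigned at least $cK/(n^2L)$ clients. As long as $M\preceq I$,
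$$\|\hat M-M\|_{\rm op}+\|\hat v-\Phi\Sigma\theta\|\le\eta:=CL^2n^2/\sqrt K\le1/16 .$$
Hence $M+I/16\preceq\hat M+I/8\preceq M+3I/16$.

If the least eigenvalue of $M$ is $\lambda$, the eigenvalues after an update lie between
$$\frac\lambda{\lambda+3/16}\ge\frac87\min\Big\{2\lambda,\frac12\Big\}\qquad\text{and}\qquad\frac{16}{17}.$$
The slack absorbs the rounding of $\Phi$, whose norm is at most $\sqrt\kappa$. In both cases, the final matrix satisfies $(2\chi)^{-1}I\preceq M\preceq I$. The total downlink is $O(nL)$ in case (a) and $O(n^2L^2)$ in case (b).

**(2) The pilot.** Put $\delta=C\chi\eta$. The preceding bounds imply
$$\|M^{-1/2}\hat MM^{-1/2}-I\|_{\rm op}\le\delta,\qquad\|w_0-\theta\|_\Sigma\le\delta .$$
Since $K\ge(\chi n)^{10}$ and $n\ge C_0L^3$, we have $\delta\le1/n$ and $\delta^4\le CL^2/K$.

**(3) The Newton step.** Given $\theta_k$ and the pilot, each coordinate of $z_k$ has mean at most $\zeta+\delta$ in absolute value. By Bernstein's inequality, it deviates from that mean by at most $CL/\sqrt N$. This justifies the range in step 4 of the algorithm.

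Each coordinate receives at least $cK\min\{U,n\}/n$ independent signs, so
$$\|\hat z-\Phi\Sigma(\theta-w_0)\|^2\le\frac{CLn^2}{K\min\{U,n\}}\Big(\frac{L^2}N+\zeta^2\Big).$$
The error in $\hat M$ multiplies the pilot error by at most $C\delta$. Therefore
$$\|\hat w-\theta\|_\Sigma^2\le C\delta^4+\frac{C\chi Ln^2}{K\min\{U,n\}}\Big(\frac{L^2}N+\zeta^2\Big).$$
The right side is below one, so the norm cap is not triggered. Every client outputs $\hat w$. Since $\|\theta_k-\theta\|_\Sigma\le\zeta$ and $\chi Ln^2\le K$, cases (a) and (b) follow.

**(4) A long uplink.** In case (c), take $J=0$. Pilot clients upload one whole sample, and the others upload all of $z_k$, using $O(L)$ bits per coordinate. The server takes ordinary averages.

Without rounding, the resulting $w_0$ and $\hat w$ are the same for every invertible $\Phi$. We may therefore analyze them with $\Phi=\Sigma^{-1/2}$. Bernstein's inequality gives the estimates of steps (1)–(3) with $\chi=1$ and $\min\{U,n\}=n$. Rounding changes the output by at most $e^{-10L}$, and the downlink is $O(nL)$. ∎
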